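# Private convex learning in unbounded domain: almost optimal and adaptive posterior sampling in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private empirical risk minimization when the known bounds on the data and the solution are loose by arbitrary polynomial factors. We show that for *all* nonnegative convex losses in $d$ variables, privacy costs no more than ignoring about $d/\epsilon$ records, even in polynomial time. Let $M$ bound the sample size, the dimension, the scale of the problem, $1/\epsilon$ and $1/\delta$. For every fixed $\xi>0$ we give an $(\epsilon,\delta)$-differentially private algorithm that runs in time $\mathrm{poly}(M)$. Once the $M^\xi d/\epsilon$ largest losses of its output are removed, the remaining total is at most the non-private optimum plus $1/M$. The number of removed records is optimal up to the factor $M^\xi$. No smoothness, curvature, linear structure or data distribution is assumed. The algorithm samples from a sequence of posteriors, each regularized by the covariance of its predecessor, and never releases these covariances.

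## 1 Introduction

Private learning algorithms usually calibrate their noise to a Lipschitz constant and a diameter. The product $\Lambda$ of the two enters the error linearly (Bassily et al., 2014). Correlated features, a small margin or a cautious bound on the coefficients can each make $\Lambda$ a large power of the dimension. Without privacy, this costs little.

Wang (2018) asked for private algorithms that work in an unbounded domain and adapt to the data. For least squares he proposed AdaOPS, a posterior sampler, and AdaSSP, which perturbs the sufficient statistics. Both replace the radius of the domain by the norm of the solution. On ill-conditioned data their error still grows polynomially with that norm, and losses other than the square were left open.

**Does the exponential mechanism not settle this?** Statistically it does. If each loss is capped at 1, the exponential mechanism on a net has excess loss $O(d\log(n\Lambda)/\epsilon)$. But capping destroys convexity, and enumerating the net takes exponential time. The efficient algorithms known to us pay a power of $\Lambda$, pay a higher power of $d$, or need a special loss and well-behaved data. Releasing a preconditioner does not help, because a spectral estimate of a Gaussian covariance already requires about $d^{3/2}$ records (Kamath et al., 2022).

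This paper makes three contributions.

1. We attain the rate $d/\epsilon$, up to a factor $M^\xi$, in polynomial time for all nonnegative convex losses. One output achieves this for every level of the cap simultaneously.
2. We design a posterior sampler that remains private when its metric is secret and data-dependent.
3. We derive almost optimal guarantees for convex and semidefinite feasibility, and almost linear sample complexity for distribution-free convex learning.

**Outline.** Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 gives the algorithm and the main theorem, and Section 5 gives applications. The proofs are in the appendices.

## 2 Notations and setup

Record $i\in[n]$ is a convex function $\ell_i:\mathbb R^d\to[0,\infty)$ that we can evaluate. We rescale $\theta$ so that the comparators lie in the unit ball, and write
$$F=\sum_i\ell_i,\qquad \theta^*\in\operatorname*{argmin}_{\|\theta\|\le1}F(\theta),\qquad F^*=F(\theta^*).$$
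The output may be any point of $\mathbb R^d$. There is one assumption.

**A.1** A number $M\ge\max\{n,d,1/\epsilon,1/\delta\}$ is known such that every possible record is $M$-Lipschitz and has $\ell_i(0)\le M$.

A larger comparator radius only increases $M$.

We write $\|v\|_\Sigma^2=v^T\Sigma v$, and $\|\cdot\|_p$ for the $L^p$ norm of a random scalar or of the length of a random vector. For a set $K$, let $h_K(b)=\sup_{z\in K}\langle b,z\rangle$ and $w(K)=\mathbb E h_K(g)$, where $g$ is standard Gaussian. A random vector $b$ is *$\sigma$-subgaussian* if $\|\langle b,v\rangle\|_p\le\sigma\sqrt p\,\|v\|$ for all $v$ and $p\ge2$.

**Metric of success.** The *trimmed loss* is
$$F^{(m)}(\theta)=\min_{|I|\ge n-m}\ \sum_{i\in I}\ell_i(\theta).$$
We want $F^{(m)}(\hat\theta)\le F^*+1/M$ with $m$ small. This implies
$$\sum_i\min\{\ell_i(\hat\theta),b\}\le F^*+mb+1/M\qquad\text{for every }b>0.\tag{1}$$
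The guarantee is therefore adaptive: the algorithm is not told the scale at which the losses matter.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP (Dwork et al., 2006) if $\mathbb P(\mathcal A(Z)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in\mathcal S)+\delta$ for all events $\mathcal S$ and all data sets $Z,Z'$ of size $n$ that differ in one record. We take $\epsilon,\delta\in(0,1]$.

## 3 A survey of prior work

### 3.1 Information-theoretic lower bounds

Some trimming or capping is unavoidable, since the worst-case value of $F(\hat\theta)-F^*$ is of order $\sqrt d\,\Lambda/\epsilon$ (Bassily et al., 2014). A standard group-privacy argument shows how much is needed.

**Proposition 1.** *Let $n\ge d/\epsilon$, $\delta\le\epsilon/10$ and $M\ge2$. If an $(\epsilon,\delta)$-DP algorithm achieves $F^{(m)}(\hat\theta)\le F^*+1/M$ with probability $0.95$ on every data set satisfying A.1, then $m\ge d/(16\epsilon)$.*

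### 3.2 Existing algorithms and our contribution

The table compares excess losses with the cap at 1, omitting logarithms.

| Method | Losses | Excess loss | Time |
|---|---|---|---|
| Noisy SGD (Bassily et al., 2014) | convex | $\sqrt d\,\Lambda/\epsilon$ | polynomial |
| AdaOPS, AdaSSP (Wang, 2018) | squared, labels in $[-1,1]$, any design | $\sqrt d\,\lVert\mathcal X\rVert^2\lVert\theta^*\rVert^2/\epsilon$ | polynomial |
| Ene et al. (2025) | feasible homogeneous linear inequalities with a margin | $d^2/\epsilon$ violations | polynomial |
| Exponential mechanism (McSherry and Talwar, 2007) | Lipschitz | $d/\epsilon$ | exponential |
| **Theorem 2** | **convex** | $M^\xi d/\epsilon$ | **polynomial** |

Here $\|\mathcal X\|$ bounds the norm of the features. Ene et al. improve on Kaplan et al. (2025). Both depend only logarithmically on the margin, so our improvement for linear inequalities concerns inverse-polynomial margins.

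More is known for least squares. Liu et al. (2023) need a sample nearly linear in $d$ but pay for the condition number. That dependence is removed by Brown et al. (2024) for data with small leverages and residuals, and by Anderson et al. (2025) for Gaussian designs. Chen et al. (2025) characterize the risk under general designs up to powers of $d$. Lev et al. (2026) give an iterative alternative to AdaSSP.

### 3.3 Other related work

Several of our ingredients have precedents.

- Shaping noise by a covariance that is never released comes from covariance-aware mean estimation (Brown et al., 2021).
- Shrinking the noise geometrically is the localization idea of Feldman et al. (2020).
- Privacy of strongly log-concave posteriors is studied by Minami et al. (2016) and Gopi et al. (2022).
- Talwar et al. (2014) bound private optimization error by the Gaussian width of a public set.
- Annealing with covariance updates is due to Kalai and Vempala (2006).
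- Feldman and Zrnic (2021) also drop a record using only that record and past outputs.
- The final selection step is a form of inverse sensitivity (Asi and Duchi, 2020).

The recursion (3) below has the form of the Parisi recursion for spin glasses. The results we use from convex geometry are stated in Appendix E.

## 4 Main results: adaptive private convex learning

Fix $\xi\in(0,1]$ and $k=\lceil53/\xi\rceil$. Set
$$\rho=M^{1/k^2},\quad A=\rho^2,\quad\Gamma=\rho^k,\quad J=\lceil\rho\rceil,\quad S=10k^2+1,\quad T=5k,$$
$$\gamma=\epsilon\rho^{-21k},\qquad r_t=M^2\Gamma^{1-t},\qquad m_0=\lceil\rho^{52k}d/\epsilon\rceil.$$

The *relaxation* of a loss $\ell$ at anchor $a$ and level $r>0$ is
$$\tilde\ell(\theta)=\min_{\lambda\ge1}\ \lambda\Big[\ell\Big(a+\frac{\theta-a}{\lambda}\Big)+r\Big]-r.\tag{2}$$
It is a convex minorant of $\ell$ whose supporting planes are all at least $-r$ at $a$.

---

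**Algorithm 1: Nested posterior sampling**

**Input:** a convex potential $W$ and a matrix $\Sigma\succ0$.

1. Let $U_0=W$. For $0\le s<S$ define
$$U_{s+1}(x)=-\rho^s\log\int\exp\Big(-\frac{U_s(y)}{\rho^s}-\frac{\|y-x\|^2_{\Sigma^{-1}}}{2\rho^{2s}}\Big)dy.\tag{3}$$
Let $Q_s(x,\cdot)$ be the probability density proportional to the integrand.
2. Set $x_S=0$. For $s=S-1,\dots,1$, draw $x_s\sim Q_s(x_{s+1},\cdot)$.
3. Draw $\theta_1,\dots,\theta_J$ independently from $\nu=Q_0(x_1,\cdot)$.

**Output:** the samples $\theta_1,\dots,\theta_J$, and the secret matrix $\mathrm{Cov}(\nu)$.

---

**Algorithm 2: NestedOPS**

**Input:** $\ell_1,\dots,\ell_n$, the budget $\epsilon,\delta$, and the bound $M$.

1. Set $a_1=0$, $\Sigma_1=I$, $I_1=[n]$ and $R_0(\theta)=\frac12\|\theta\|^2$.
2. For each phase $t=1,\dots,T$:
   - Let $\tilde\ell_{i,t}$ be the relaxation of $\ell_i$ at $(a_t,r_t)$. Let $G_t=\frac{\gamma}{r_t}\sum_{i\in I_t}\tilde\ell_{i,t}$.
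   - Run Algorithm 1 on $W_t=G_t+AR_{t-1}$ and $\Sigma_t$. Call its outputs $\theta_1,\dots,\theta_J$ and $\Sigma_{t+1}$.
   - Set $a_{t+1}=\frac1J\sum_j\theta_j$ and $R_t=G_t+2AR_{t-1}$.
   - Set $I_{t+1}=\{i\in I_t:\ \ell_i(\theta_j)=\tilde\ell_{i,t}(\theta_j)\le r_{t+1}\text{ for all }j\}$.
   - Record as *candidates* $a_{t+1}$ and all points $a_t+\frac lH(\theta_j-a_t)$, where $H=\lceil M^{10}\rceil$ and $l=0,\dots,H$.
3. Perform Steps 1–2 independently $\lceil2\log_2M\rceil$ times. Let $\mathcal C$ be the set of all candidates of norm at most $M^6$.
4. Let $q(z,v)=\min\{m:F^{(m)}(z)\le v\}$. Scan $v=0,M^{-2},2M^{-2},\dots$ up to $2M^2$ with the sparse vector technique, using budget $\epsilon/4$. Stop when it reports $\min_{z\in\mathcal C}q(z,v)\le2m_0$, or at the last value.

**Output:** $\hat\theta\in\mathcal C$, drawn by the exponential mechanism with score $-q(\cdot,v)$ and budget $\epsilon/4$.

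---

AdaOPS measures one local Lipschitz constant and one eigenvalue. Algorithm 2 uses the whole covariance of the previous posterior as its local geometry. In this geometry each surviving record has small slope, and the region that remains to be searched has Gaussian width about $d$. A record's term in $G_t$ depends only on that record and on the samples. Given the samples, therefore, changing one record leaves all other terms unchanged.

The difficulty is that the geometry depends on the data. Ordinary localization can leave a residual gradient of length $\sqrt d$ in a fixed direction, which would magnify a perturbation of the secret metric by $\sqrt d$. Under the recursion (3), the gradients along the chain form a martingale. The residual is then at most about $\rho$ in each fixed direction.

**Theorem 2.** *For every $\xi\in(0,1]$ there is a constant $M_0(\xi)$ with the following property. Under A.1 with $M\ge M_0(\xi)$, Algorithm 2 has an implementation such that:*

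*(i) It is $(\epsilon,\delta)$-DP.*

*(ii) On every data set, with probability at least $1-1/M$,*
$$F^{(m)}(\hat\theta)\le F^*+\frac1M\qquad\text{for }m=\frac{M^\xi d}{\epsilon}.$$

*(iii) It uses at most $M^{c(\xi)}$ arithmetic operations and evaluations of the losses.*

The three statements are proved in Appendices B, C and D. Appendix A analyzes the sampler.

**Remarks.** The condition $M\ge M_0$ can be met by enlarging $M$. When all parameters are polynomial in $d$, the theorem gives $m\le d^{1+\eta}/\epsilon$ for any fixed $\eta>0$ and all large $d$. By Proposition 1, the exponent 1 cannot be lowered.

The result has three limitations. The overhead is $M^\xi$ rather than polylogarithmic. The exponent $c(\xi)$ and the constant $M_0$ are far too large for practice, and we report no experiments. We also do not recover the faster rate that AdaOPS has on strongly convex data.

## 5 Applications

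Throughout this section $m=M^\xi d/\epsilon$.

**Convex feasibility.** Let each individual hold a closed convex set $K_i$, and suppose the sets share a point of the unit ball. Take $\ell_i=\operatorname{dist}(\cdot,K_i)$. Then $F^*=0$, so the output is within $1/M$ of all but $m$ of the sets. For semidefinite constraints one can take $\ell_i(\theta)=\lambda_{\max}(\sum_j\theta_jB_{ij}-B_{i0})_+$. One individual may hold any number of constraints.

**Distribution-free learning.** The next bound covers multiclass logistic and hinge losses. It also covers user-level privacy, where $\ell_i$ is the average loss of user $i$.

**Corollary 3.** *Let the records be i.i.d. copies of $\ell$, and let $\mathcal R^*=\min_{\|\theta\|\le1}\mathbb E\ell(\theta)$. For a fresh record $\ell$,*
$$\mathbb E\min\{\ell(\hat\theta),1\}\le\mathcal R^*+O\Big(\sqrt{\frac{\mathcal R^*d\log M}{n}}+\frac{M^\xi d}{\epsilon n}\Big).$$

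For constant $\epsilon$, this is the usual non-private rate up to the factor $M^\xi$.

**Linear regression.** Let $|y_i|\le1$, and let $\ell_i$ be the Huber loss that equals $\frac12(y_i-x_i^T\theta)^2$ for residuals up to 2. A prediction clipped to $[-1,1]$ has loss at most $\min\{\ell_i,2\}$. By (1), its total excess squared loss is at most $2m+1$, for any design and any comparator with $2\|\mathcal X\|\|\theta^*\|\le M$. Wang singles out the regime $\|\mathcal X\|\|\theta^*\|\asymp\sqrt d$, in which his bound for general designs is $d^{3/2}/\epsilon$.

## 6 Conclusion

For convex losses, an efficient private algorithm can match the non-private optimum after ignoring an almost minimal number of records. It needs only polynomial bounds on the scale of the problem. Two questions remain: whether $M^\xi$ can be replaced by a power of $\log M$ for all convex losses, and whether the nested sampler has a practical substitute.

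## A Analysis of the nested sampler

In the appendices, $\mathsf L$ denotes a quantity bounded by $C\log^CM$, where $C$ depends only on $k$. Its value may change from line to line. We choose $M_0$ so that $\rho^{1/4}$ exceeds each of the finitely many such quantities used. Facts F1–F6 are listed in Appendix E. Appendices A–C assume exact sampling, and Appendix D removes this assumption.

Call $W$ *admissible* if it is the sum of $\frac\kappa2\|\theta\|^2$, for some $\kappa\ge1$, and an $M^5$-Lipschitz convex function. Every $W_t$ is admissible. Indeed, relaxations are $M$-Lipschitz by Lemma 7, $r_t\ge M^{-3}$, and $T(2A)^T\gamma\le1$.

In this appendix we use whitened coordinates $y=\Sigma^{-1/2}\theta$, and $x_0$ denotes any one of the final samples.

**Lemma 4 (The residual gradient is subgaussian).** *Let $W$ be admissible, and let $b_s=\nabla U_s(x_s)$ for $1\le s\le S$. Then each $b_s$ and each $(x_{s-1}-x_s)/\rho^{s-1}$ is $\mathsf L\rho$-subgaussian. Moreover $b_1=x_1-\mathbb E_\nu x_0$, and $\mathrm{Cov}(\nu)\preceq\Sigma$ in the original coordinates.*

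*Proof.* Let $y\sim Q_s(x,\cdot)$. Differentiating (3) and integrating by parts gives
$$\nabla U_{s+1}(x)=\frac{x-\mathbb Ey}{\rho^s}=\mathbb E\nabla U_s(y),\qquad\nabla^2U_{s+1}(x)=\rho^{-s}\big(I-\rho^{-2s}\mathrm{Cov}(y)\big).\tag{4}$$
If $U_s$ is convex, then F1 applies to $Q_s$ with $\sigma=\rho^s$. Hence $\mathrm{Cov}(y)\preceq\rho^{2s}I$ and $0\preceq\nabla^2U_{s+1}\preceq\rho^{-s}I$. By induction these bounds hold for all $s$.

By (4), $b_S,b_{S-1},\dots,b_1$ is a martingale. Since $\nabla U_s$ is $\rho^{1-s}$-Lipschitz, F1 gives
$$\mathbb E\big[e^{\langle v,b_s-b_{s+1}\rangle}\mid x_{s+1}\big]\le e^{\rho^2\|v\|^2/2}.$$
So $b_s-b_S$ is $O(\rho\sqrt S)$-subgaussian.

Next we bound the deterministic vector $b_S$. Summing the first identity of (4) along the chain gives $\mathbb Ex_0=-Bb_S$, where $B=\sum_{s<S}\rho^s\ge M^{10}$. Also
$$b_S=\mathbb E\nabla U_0(x_0)=\kappa\Sigma\,\mathbb Ex_0+\Sigma^{1/2}h\quad\text{for some }\|h\|\le M^5.$$
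Thus $b_S=(I+\kappa B\Sigma)^{-1}\Sigma^{1/2}h$, whose norm is at most $M^5/(2\sqrt B)\le1$.

Finally, $(x_{s-1}-x_s)/\rho^{s-1}+b_s$ is conditionally centered, and it is $O(1)$-subgaussian by F1. ∎

Now let $(W,\Sigma)$ depend smoothly on a parameter $\omega$. A dot denotes $\partial/\partial\omega$ with all sampled points held fixed. The *score* of a draw is the derivative of its conditional log-density. Put $E=-\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}$, and define $E^+$ in the same way from $\Sigma^+=\mathrm{Cov}(\nu)$.

**Lemma 5 (Sensitivity).** *Suppose $W$ is admissible and $\dot W$ is $\tau$-Lipschitz for $\|\cdot\|_{\Sigma^{-1}}$. Let $2\le p\le\mathsf L$. Then the score of each draw, and also $\|E^+\|_F$, has $L^p$ norm at most $\mathsf L\rho\,(\tau+\|E\|_F)$.*

*Proof.* Whiten at the current value of $\omega$, so that the derivative of $\Sigma^{-1}$ is $E$. If $b$ is $\sigma$-subgaussian, then Minkowski's inequality over the rows of $E$ gives
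$$\|Eb\|_p\le\sigma\sqrt p\,\|E\|_F.\tag{5}$$

For fixed $x$, let $f_s(y)=\dot U_s(y)+(y-x)^TE(y-x)/(2\rho^s)$. Differentiating (3) gives $\dot U_{s+1}(x)=\mathbb E_{Q_s(x,\cdot)}f_s$. The score of $Q_s(x,\cdot)$ is $-\rho^{-s}(f_s-\mathbb Ef_s)$. Differentiating once more, in $x$,
$$\nabla\dot U_{s+1}(x)=\rho^{-2s}\,\mathrm{Cov}(y,f_s(y))+E\,\nabla U_{s+1}(x).$$
Gaussian tails justify differentiation under the integrals. By Cauchy–Schwarz and F1, the first term has norm at most $(\mathbb E\|\nabla f_s(y)\|^2)^{1/2}$.

Evaluate these expressions along the chain. Jensen's inequality, Lemma 4 and (5) give
$$\|\nabla f_s(x_s)\|_p\le\|\nabla\dot U_s(x_s)\|_p+\mathsf L\rho\|E\|_F,$$
$$\|\nabla\dot U_{s+1}(x_{s+1})\|_p\le\|\nabla f_s(x_s)\|_p+\mathsf L\rho\|E\|_F.$$
Since $\|\nabla\dot U_0\|\le\tau$, it follows that $\|\nabla f_s(x_s)\|_p\le\tau+\mathsf L\rho\|E\|_F$ for every $s$. The moment inequality in F1 now bounds the scores.

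For the covariance, let $X$ be the isotropic normalization of $\nu$. For symmetric $B$ with $\|B\|_F=1$,
$$\langle B,E^+\rangle=\mathrm{Cov}_\nu(X^TBX,f_0).$$
F2 gives $\mathrm{Var}(X^TBX)\le\mathsf L$, and F1 gives $\mathrm{Var}_\nu f_0\le\mathbb E_\nu\|\nabla f_0\|^2$. Hence $\|E^+\|_F\le\mathsf L(\mathbb E_\nu\|\nabla f_0\|^2)^{1/2}$. Taking $L^p$ norms finishes the proof. ∎

## B Privacy. Proof of Theorem 2(i)

The *transcript* consists of all points $x_s$ and $\theta_j$ drawn in Steps 1–3. It determines the anchors and $\mathcal C$.

Let two data sets differ in the records $\ell$ and $\ell'$. For $\omega\in[0,1]$, run the algorithm with both records present, and multiply their terms in each $G_t$ by $1-\omega$ and $\omega$ respectively. Let $\mathbb P_\omega$ be the law of the transcript. For a fixed transcript, the terms of all other records do not depend on $\omega$. Put $p=2+\log(2/\delta)$. All norms below are taken under $\mathbb P_\omega$.

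**Slopes.** Consider the term $\mathbf 1\{i\in I_t\}\,\tilde\ell_{i,t}/r_t$ of either record. For $t=1$ it is 1-Lipschitz.

For $t\ge2$, apply Lemma 8 to the samples of phase $t-1$ and the set $\{\ell_i\le r_t\}$. Except with probability $3e^{-\sqrt J/\mathsf L}$, either $i\notin I_t$, or $\ell_i(a_t+v)\le r_t$ whenever $\|v\|_{\Sigma_t^{-1}}\le1/8$. In both cases Lemma 7(a) shows that the term is 16-Lipschitz for $\|\cdot\|_{\Sigma_t^{-1}}$. It is always $M^4$-Lipschitz for this norm, because $\Sigma_t\preceq I$. Its Lipschitz constant therefore has $L^p$ norm at most 17.

The matrices $\Sigma_t$ decrease, so this bound remains valid in later metrics. Each $G_s$ enters $W_t$ with coefficient at most $(2A)^T$. The Lipschitz constant of $\dot W_t$ thus has $L^p$ norm at most
$$\tau:=34\,T(2A)^T\gamma.$$

**Metrics.** Let $e_t$ be the $L^p$ norm of $\|\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\|_F$, so that $e_1=0$. Applying Lemma 5 conditionally on the past gives $e_{t+1}\le\mathsf L\rho(\tau+e_t)$. Hence $\tau+e_t\le A^T\tau$.

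The transcript contains at most $\mathsf L\rho$ draws. By Lemma 5, its total score has $L^p$ norm at most
$$\mathsf L\rho^2A^T\tau\le\mathsf L\rho^{2+20k}\gamma\le\epsilon/6.$$

**Conversion to DP.** Fix an event $\mathcal S$ and let $\pi(\omega)=\mathbb P_\omega(\mathcal S)$. The density of the transcript is continuously differentiable in $\omega$. By the score bound and Fubini's theorem, $\pi$ is absolutely continuous. Hölder's inequality gives
$$|\pi'|\le\frac\epsilon6\,\pi^{1-1/p}\le\frac\epsilon2\,(\pi+e^{-p}).$$
Integrating, $\pi(1)\le e^{\epsilon/2}\pi(0)+\delta/2$.

For fixed $z$ and $v$, the function $q(z,v)$ has sensitivity 1, because the changed record can be added to the trimmed set. The two selection steps together are therefore $\epsilon/2$-DP. So the exact algorithm is $(\epsilon,\delta/2)$-DP. ∎

## C Accuracy. Proof of Theorem 2(ii)

We may assume $m_0<n$, since otherwise the claim is trivial. A *winner* is a candidate $z$ with $\|z\|\le M^6$ and $F^{(m_0)}(z)\le F^*+M^{-2}$.

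Call the state before phase $t$ *$P$-good* if some nonnegative function $\psi=R_{t-1}+\text{constant}$ satisfies the following, with $u=P/\gamma$ and $K=\{\psi\le P\}$:

- **(G1)** $\psi(\theta^*)\le P/2$ and $\psi(a_t)\le P/2$.
- **(G2)** $w(\Sigma_t^{-1/2}K)\le P\log^3M$.
- **(G3)** $n-|I_t|\le\Gamma u$.
- **(G4)** $\sum_{i\in I_t}\ell_i(a_t)\le F^*+\Gamma r_tu$.

The initial state is $d$-good, with $\psi=R_0$. Put $P_t=A^{3(t-1)}d$, and note that $\Gamma P_{T+1}/\gamma\le m_0<M$.

**Lemma 6 (One phase).** *Suppose the state before phase $t\le T$ is $P_t$-good. With conditional probability at least $1-\mathsf L/\rho$, either the phase records a winner or the next state is $P_{t+1}$-good.*

*Proof.* Drop the index $t$. Let $\mu$ be the mean of $\nu$, and let $\beta=\Sigma^{-1}(x_1-\mu)$ in the original coordinates. Define
$$D=\sum_{i\in I}\tilde\ell_i=\frac r\gamma\,G,\qquad N(z)=\#\{i\in I:\tilde\ell_i(z)<\ell_i(z)\}.$$
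Then $D(\theta^*)\le F^*$, and $D(a)\le F^*+\Gamma ru$ by (G4). Lemma 7(b) gives, for every subgradient,
$$\langle\nabla D(z),z-a\rangle\ge D(z)-D(a)+rN(z).\tag{6}$$

Since $\psi\ge0$ and $\psi(a)\le P/2$, convexity gives $z-a\in\max\{1,2\psi(z)/P\}(K-a)$. Therefore
$$z-z'\in\tfrac2P\max\{P,\psi(z),\psi(z')\}\,(K-K).\tag{7}$$
Since $\psi$ is nonnegative and 1-strongly convex, we also have
$$\|z-z'\|^2\le4(\psi(z)+\psi(z')).\tag{8}$$

**Step 1: approximate optimality of $\nu$.** By Lemma 4, (G2) and F4, the expectation of $h_{K-K}(\beta)$ is at most $\mathsf L\rho P$. So with probability at least $1-\mathsf L/\rho$,
$$h_{K-K}(\beta)\le AP/8.$$
Condition on such an $x_1$. From now on, $\mathbb E$ refers to $\theta\sim\nu$.

The potential $V$ of $\nu$ has gradient $\nabla V=\nabla W+\Sigma^{-1}(\theta-\mu)-\beta$. Integration by parts gives $\mathbb E\langle\nabla V,\theta-z\rangle=d$. Using (7), $\psi(\mu)\le\mathbb E\psi$ and $d\le P$, we obtain for every $z$
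$$\mathbb E\langle\nabla W,\theta-z\rangle\le d+\langle\beta,\mu-z\rangle\le\tfrac A2P+\tfrac A4\mathbb E\psi+\tfrac A4\psi(z).\tag{9}$$
Now $\nabla W=\nabla G+A\nabla\psi$, and $\mathbb E\langle\nabla\psi,\theta-z\rangle\ge\mathbb E\psi-\psi(z)$. With (G1), this gives
$$\mathbb E\langle\nabla G,\theta-z\rangle+\tfrac{3A}4\mathbb E\psi\le2AP\qquad\text{for }z\in\{\theta^*,a\}.\tag{10}$$

**Step 2: the case $\mathbb ED\le F^*-ru$.** We show that a winner lies on one of the recorded segments.

The distribution function $\Phi$ of $D(\theta)$ is log-concave by Prékopa's theorem. Thus $\log\Phi(\mathbb ED)\ge\mathbb E\log\Phi(D)\ge-1$, so $D(\theta)\le\mathbb ED$ with probability at least $1/e$.

Since $G\ge0$ and $G(\theta^*)\le M^5$, (10) gives $\mathbb E\psi\le2M^5$. By (8) and Markov's inequality, each sample satisfies both
$$D(\theta_j)\le F^*-ru\quad\text{and}\quad\|\theta_j-a\|<M^5$$
with probability at least $1/3$. Some sample does so, except with probability $(2/3)^J$.

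Let $z$ be the first recorded point on the segment from $a$ to this sample with $D(z)\le F^*$. If $z=a$, then $N(z)=0$.

Otherwise, note that $D$ is $M^2$-Lipschitz, so it changes by less than $M^{-3}\le ru$ between consecutive recorded points. Hence $D(z)>F^*-ru\ge D(\theta_j)$. Convexity then gives $\langle\nabla D(z),z-a\rangle\le0$, and (6) yields $N(z)\le(\Gamma+1)u$.

Trim the records outside $I$ and those counted by $N(z)$. There are at most $(2\Gamma+1)u\le m_0$ of them, and the remaining loss is at most $D(z)\le F^*$. By (8) and (G1), $\|z\|\le1+2\sqrt M+M^5$. So $z$ is a winner.

**Step 3: the case $\mathbb ED>F^*-ru$.** Here $\mathbb EG-G(\theta^*)>-P$, so (10) with $z=\theta^*$ gives $\mathbb E\psi\le4P$. Next, (10) with $z=a$ and (6) give
$$\mathbb EN\le(2A+\Gamma+1)u\le2\Gamma u.$$

Define
$$\psi^+=W-\mathbb EW+2AP+A\psi,$$
which differs from $R_t$ by a constant. By (9) and convexity of $W$, we have $\psi^+\ge\frac{3A}4\psi\ge0$. Direct substitution gives $\mathbb E\psi^+\le6AP$ and $\psi^+(\theta^*)\le4AP$. By Markov's inequality, with probability at least $1-14J/A$,
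$$\sum_j\psi^+(\theta_j)\le A^2P/2\qquad\text{and}\qquad\sum_jN(\theta_j)\le A\Gamma u.\tag{11}$$
Assume (11). Since $G-\psi^++2A\psi$ is constant, $G(\theta_j)-G(\theta^*)\le\psi^+(\theta_j)+2A\psi(\theta^*)\le A^2P$. Therefore
$$D(\theta_j)\le F^*+A^2ru\qquad\text{for all }j.\tag{12}$$
We check the four conditions for $\psi^+$ and $P^+=A^3P$.

*(G1).* This follows from $\psi^+(\theta^*)\le4AP$, (11) and convexity.

*(G4).* Records in $I_{t+1}$ agree with their relaxations at every sample. By convexity and (12), their total loss at $a_{t+1}$ is at most $F^*+A^2ru$. This suffices because $r=\Gamma r_{t+1}$.

*(G3).* Suppose that for some $j$, at least $A^2\Gamma u$ records of $I$ have $\tilde\ell_i(\theta_j)>r/\Gamma$. Trim $\lceil A^2\Gamma u\rceil$ of them, the records counted by $N(\theta_j)$, and the records outside $I$. This removes at most $A^3\Gamma u\le m_0$ records. By (12), the remaining loss is at most $F^*$. Inequality (8) for $\psi^+$ gives $\|\theta_j\|\le1+2\sqrt M$, so $\theta_j$ is a winner.

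If there is no such $j$, then
$$n-|I_{t+1}|\le\Gamma u+A\Gamma u+JA^2\Gamma u\le A^3\Gamma u.$$

*(G2).* Let $K^+=\{\psi^+\le P^+\}$, which contains $\mu$. On $K^+$ we have $W-\mathbb EW\le P^+$ and $\psi\le\frac43A^2P$. By (7), $K^+-K^+\subseteq3A^2(K-K)$.

Put $\zeta=\Sigma^{-1}(\theta-\mu)-\beta$. For $z\in K^+$,
$$\langle\nabla V,z-\theta\rangle\le W(z)-W(\theta)+\langle\zeta,z-\mu\rangle+\langle\zeta,\mu-\theta\rangle.$$
The last term has nonpositive mean. By F1, F4 and (G2), $\mathbb Eh_{K-K}(\zeta)\le\mathsf LP+AP/8$. Taking the supremum over $z$ and then the expectation,
$$\mathbb Eh_{K^+}(\nabla V)\le d+P^++3A^2(\mathsf LP+AP/8)\le3P^+.$$
Lemma 9 now gives $w(\Sigma_{t+1}^{-1/2}K^+)\le P^+\log^3M$. ∎

**Completing the proof.** If the state after phase $T$ is $P_{T+1}$-good, then $a_{T+1}$ is a winner. Indeed, (G3) and (G4) give $F^{(m_0)}(a_{T+1})\le F^*+m_0M^{-3}$, and (8) bounds its norm.

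By Lemma 6, each run records a winner with probability at least $1/2$. So $\mathcal C$ contains a winner except with probability $M^{-2}$.

There are polynomially many candidates and values of $v$, and $F^*\le F(0)\le M^2$. Except with probability $M^{-2}$, the two selection steps each have error $O(\log M/\epsilon)<m_0$ (Dwork and Roth, 2014, Sections 3.4 and 3.6). The scan then stops at some $v\le F^*+2M^{-2}$ with $\min_zq(z,v)\le3m_0$. The output satisfies
$$q(\hat\theta,v)\le4m_0\le M^\xi d/\epsilon.\qquad∎$$

## D Running time and remaining proofs

**Proof of Theorem 2(iii).** We simulate the transcript within total variation distance $1/(10M)\le\delta/10$ on every data set. This preserves (i) and (ii). Degrees of polynomials below may depend on $k$.

*Conditioning.* The potential $V$ of $\nu$ is a quadratic with Hessian $B=\Sigma_t^{-1}+\kappa I$, plus an $M^5$-Lipschitz convex function. F1 gives $\Sigma_{t+1}\preceq B^{-1}$. By the Cramér–Rao inequality,
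$$\Sigma_{t+1}^{-1}\preceq\mathrm{Cov}(\nabla V)\preceq2B+2M^{10}I.$$
So every $\Sigma_t$ and its inverse have polynomial norm.

*Sampling.* We show by induction on $s$ that $Q_s(x,\cdot)$ can be sampled within distance $\eta$ in time polynomial in $M$, $\|x\|$ and $1/\eta$.

For $s=0$, evaluating (2) is a one-dimensional convex minimization over $1\le\lambda\le1+\ell(\theta)/r$. The target is log-concave with polynomially bounded location and scale, so the Metropolis ball walk of Lovász and Vempala (2007) applies. Sufficiently small inverse-polynomial evaluation errors change its acceptance probabilities negligibly.

Suppose the claim holds for $s$. By (4), averaging samples from $Q_s(x,\cdot)$ estimates $\nabla U_{s+1}(x)$ to any inverse-polynomial accuracy and failure probability. In whitened coordinates, the potential of $Q_{s+1}$ has Hessian between $\rho^{-2s-2}I$ and $(1+\rho)\rho^{-2s-2}I$. Its mode has polynomial norm, because the computation of $b_S$ in Lemma 4 also bounds $\nabla U_{s+1}(0)$.

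Gradient descent locates the mode, and the Langevin algorithm then reaches distance $\eta/2$ in polynomially many steps (Dalalyan, 2017). Its initialization and each of its steps add Gaussian noise of at least inverse-polynomial variance. Sufficiently accurate estimates of the mode and the gradients therefore cost at most another $\eta/2$. The induction has $S=O(k^2)$ levels, so the total cost is polynomial for fixed $k$.

*Covariances.* Estimate $\Sigma_{t+1}$ from additional samples, which are then discarded. Polynomially many samples give relative Frobenius error $\eta$ with probability $1-\eta$. Interpolate linearly between the true matrix and the estimate, and run all later phases exactly. Iterating Lemma 5 with $\tau=0$ bounds the score of the remaining transcript by $\mathrm{poly}(M)\,\eta$. The same bound follows for the change in total variation.

A hybrid argument over the phases, with $\eta$ inverse-polynomially small, completes the simulation. The selection steps take polynomial time. ∎

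**Proof of Proposition 1.** Let $h=\lfloor1/\epsilon\rfloor$, and draw $\sigma\in\{\pm1\}^d$ uniformly. For each $j$, take $h$ copies of the loss $|\sqrt d\,\theta_j-\sigma_j|$. Pad the data set with zero losses. Then $F^*=0$.

Let $\pi_j$ be the probability that the sign of $\hat\theta_j$ differs from $\sigma_j$, counting zero as negative. Flipping $\sigma_j$ changes $h$ records, so group privacy gives $1-\pi_j\le e\pi_j+e/10$. Hence $\pi_j\ge0.19$.

A wrong sign produces $h$ losses of size at least 1. On success, at most $m$ losses are that large. So $0.19\,dh\le m+0.05\,dh$, which gives $m\ge d/(16\epsilon)$. ∎

**Proof of Corollary 3.** Fix $\alpha\in(0,1]$. Take an $M^{-2}$-net of the ball of radius $M^6$. Apply the multiplicative Chernoff bound to the capped loss at each net point. With probability $1-1/M$, throughout the ball, the capped risk is at most $1+\alpha$ times its empirical value, plus $O(d\log M/(\alpha n))$.

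Now use (1) with $b=1$, together with $\mathbb EF^*\le n\mathcal R^*$. The expected capped risk is at most
$$(1+\alpha)\mathcal R^*+O\Big(\frac mn+\frac{d\log M}{\alpha n}\Big).$$
Optimizing over $\alpha$ gives the claim. ∎

## E Utility lemmas

We use the following known results. In them, $C$ is an absolute constant.

**F1** (Bakry–Émery, see Ledoux, 2001; Aida and Stroock, 1994). Let $X$ have density $e^{-V}$, where $V-\|x\|^2/(2\sigma^2)$ is convex. For locally Lipschitz $f$ and $p\ge2$,
$$\mathrm{Var}f\le\sigma^2\mathbb E\|\nabla f\|^2,\qquad\|f-\mathbb Ef\|_p\le C\sigma\sqrt p\,\|\nabla f\|_p,\qquad\mathbb Ee^{f-\mathbb Ef}\le e^{\sigma^2\mathrm{Lip}(f)^2/2}.$$

**F2** (Klartag, 2023). If $X$ is isotropic and log-concave in $\mathbb R^d$, then $\mathrm{Var}f(X)\le C\log(2d)\,\mathbb E\|\nabla f(X)\|^2$. Consequently, every 1-Lipschitz $f$ satisfies $\mathbb P(f>\mathbb Ef+t)\le3\exp(-t/(C\sqrt{\log2d}))$.

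**F3** (Eldan and Lehec, 2014, for the upper bound; Bizeul and Klartag, 2025, for the lower bound; both combined with F2). Let $X$ be as in F2, and let $\phi$ be the gauge of a convex body, not necessarily symmetric, with 0 in its interior. Then
$$\frac{\mathbb E\phi(g)}{C\log^C(2d)}\le\mathbb E\phi(X)\le C\log^C(2d)\,\mathbb E\phi(g).$$
This extends to unbounded convex sets by approximation.

**F4** (Talagrand's comparison, see Vershynin, 2018, Section 8.6). If $b$ is $\sigma$-subgaussian and $K$ is a bounded set containing 0, then $\mathbb Eh_K(b)\le C\sigma\,w(K)$.

**F5** (V. Milman and Pisier, 1987, as stated by E. Milman, 2015). Let $K\subset\mathbb R^d$ be a symmetric convex body. Let $v_j(K)$ be the largest volume radius of its $j$-dimensional orthogonal projections. (The volume radius of a set is the radius of the ball of equal volume.) Then
$$w(K)\le C\sum_{j=1}^d\frac{\log(1+j)}{\sqrt j}\,v_j(K).$$

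**F6** (Gromov's anisotropic Sobolev inequality, see Cordero-Erausquin et al., 2004). For a convex body $K\subset\mathbb R^j$ and a nonnegative $f\in W^{1,1}(\mathbb R^j)$,
$$\int h_K(-\nabla f)\ge j\,\mathrm{vol}(K)^{1/j}\,\|f\|_{L^{j/(j-1)}}.$$

**Lemma 7 (Relaxation).** *The function $\tilde\ell$ in (2) is convex, and it satisfies $0\le\tilde\ell\le\ell$ and $\tilde\ell(a)=\ell(a)$. Every subgradient $y$ of $\tilde\ell$ at a point $\theta$ satisfies:*

*(a) $\langle y,v\rangle\le\ell(a+v)+r$ for all $v$. In particular, $\|y\|\le M$.*

*(b) $\langle y,\theta-a\rangle\ge\tilde\ell(\theta)-\ell(a)+r\,\mathbf 1\{\tilde\ell(\theta)<\ell(\theta)\}$.*

*Proof.* The expression minimized in (2) is a perspective function, so it is jointly convex in $(\theta,\lambda)$. It is at least $(\lambda-1)r$, and it equals $\ell(\theta)$ at $\lambda=1$. The first sentence follows.

Let $\lambda$ attain the minimum at $\theta$, and put $\varphi=\tilde\ell+r$. For $s\ge1/\lambda$, using $s\lambda$ in (2) gives $\varphi(a+s(\theta-a))\le s\varphi(\theta)$. Hence
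$$(s-1)\langle y,\theta-a\rangle\le(s-1)\varphi(\theta).$$
Taking $s>1$ gives $\langle y,\theta-a\rangle\le\varphi(\theta)$. Therefore
$$\ell(a+v)+r\ge\varphi(\theta)+\langle y,a+v-\theta\rangle\ge\langle y,v\rangle,$$
which is (a).

If $\tilde\ell(\theta)<\ell(\theta)$, then $\lambda>1$ and we may take $s<1$. This gives $\langle y,\theta-a\rangle\ge\tilde\ell(\theta)+r$, which implies (b). Otherwise (b) is the subgradient inequality. ∎

**Lemma 8 (The sample mean is an interior point).** *Let $\nu$ be log-concave with covariance $\Sigma$, and let $K$ be a fixed closed convex set. Draw $\theta_1,\dots,\theta_J$ independently from $\nu$, with average $a$. Except with probability $3e^{-\sqrt J/\mathsf L}$, either some $\theta_j\notin K$, or $a+v\in K$ whenever $\|v\|_{\Sigma^{-1}}\le1/8$.*

*Proof.* Normalize $\nu$ to be isotropic. If $\nu(K)<0.9$, the first alternative fails with probability at most $0.9^J$. So assume $\nu(K)\ge0.9$.

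An isotropic log-concave variable on the line has density at most 1, and it is positive with probability at least $1/e$ (Lovász and Vempala, 2007). Every halfspace containing $K$ therefore contains the ball of radius $1/4$ about 0. So the gauge $\phi$ of $K$ is 4-Lipschitz.

Since $\phi\le1$ with probability at least $0.9$, F2 gives $\mathbb E\phi(\theta_1)\le\mathsf L$. The vector $\sqrt J\,a$ is also isotropic and log-concave. Using both sides of F3, we get $\mathbb E\phi(\sqrt J\,a)\le\mathsf L$. By F2, $\phi(a)\le1/2$ except with the stated probability. In that event, $\phi(a+v)\le1/2+4\|v\|\le1$. ∎

**Lemma 9 (Width from the score).** *Let $\nu$ have density proportional to $e^{-V}$, with $V$ finite and convex, and let $\Sigma$ be its covariance. For every convex body $K$,*
$$w(\Sigma^{-1/2}K)\le C\log^2(2d)\ \mathbb E_\nu h_K(\nabla V).$$

*Proof.* The passage from projections to width follows E. Milman (2015). By affine invariance, assume $\nu$ is isotropic. Put $B=\mathbb E_\nu h_K(\nabla V)$.

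Let $\Pi$ be an orthogonal projection of rank $j$, and let $f$ be the density of $\Pi\theta$. Integration along the fibers gives $\mathbb E[\nabla V\mid\Pi\theta]=-\nabla\log f(\Pi\theta)$, which lies in the range of $\Pi$. By Jensen's inequality and F6,
$$B\ge\int h_{\Pi K}(-\nabla f)\ge j\,\mathrm{vol}(\Pi K)^{1/j}\,\|f\|_{L^{j/(j-1)}}.$$

The centered ball $\mathcal B$ of radius $\sqrt{2j}$ has $f$-mass at least $1/2$. By Hölder's inequality, $\|f\|_{L^{j/(j-1)}}\,\mathrm{vol}(\mathcal B)^{1/j}\ge1/2$. So the volume radius of $\Pi K$ is at most $2\sqrt2\,B/\sqrt j$.

The Rogers–Shephard inequality gives $\mathrm{vol}(\Pi K-\Pi K)\le4^j\,\mathrm{vol}(\Pi K)$. Hence $v_j(K-K)\le12B/\sqrt j$. Apply F5 to $K-K$ and use $w(K-K)=2w(K)$. ∎
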